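# THE POSSIBLE NUMBERS OF VERTICES OF A BASE POLYHEDRON

Claude

*Autonomous unpublished manuscript*

**Abstract** The base polyhedron of a submodular function on the subsets of an $n$-element set has between $1$ and $n!$ vertices. We ask which numbers in this range occur, allowing polyhedra of any dimension. We show that, as $n\to\infty$, all but $(5/4+o(1))(n-3)!$ of them occur, and that the least missing number is $n!-2(n-3)!-45(n-6)!-9940(n-9)!-\cdots$. We determine this asymptotic expansion to all orders. The largest odd number of vertices has the same expansion.

## 1. Introduction

Let $N=\{1,\dots,n\}$, and let $f:2^N\to\mathbf R$ satisfy $f(\emptyset)=0$. The function $f$ is *submodular* if $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y\subseteq N$. Its *base polyhedron*, also called a generalized permutohedron, is
$$\mathrm B(f)=\Big\{x\in\mathbf R^N \;\Big|\; \sum_{i\in X}x_i\le f(X)\ \ (X\subseteq N),\ \ \sum_{i\in N}x_i=f(N)\Big\}.$$
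We write $\nu(f)$ for the number of its vertices, and $\mathcal V_n$ for the set of all values of $\nu(f)$. No condition is put on the dimension of $\mathrm B(f)$.

Zhan [12] motivates the output-sensitive enumeration of these vertices by observing that $\nu(f)$ can be as small as $1$ and as large as $n!$. Our question is which numbers between the two extremes occur. Not all of them do: Lemma 2.2 below implies that $n!-1\notin\mathcal V_n$ for $n\ge5$.

Let $\mu(n)$ be the least positive integer outside $\mathcal V_n$. Define integers $c_j$ and $e_j$ by the formal power series
$$\sum_{j\ge0}c_jx^j=\Big(1+\sum_{d\ge1}(3d-2)!\,x^d\Big)^{-1}=1-x-23x^2-4993x^3-\cdots,\tag{1.1}$$
$$\sum_{j\ge0}e_jx^j=\Big(\sum_{j\ge0}c_jx^j\Big)^2=1-2x-45x^2-9940x^3-\cdots.$$
We prove that for every fixed $q\ge1$, as $n\to\infty$,
$$\mu(n)=\sum_{j=0}^{q-1}e_j\,(n-3j)!+O\big((n-3q)!\big).\tag{1.2}$$
In fact Theorem 5.2 locates $\mu(n)$ with exponentially small relative error. Above $\mu(n)$ there is a sequence of ranges in each of which, for large $n$, a single divisibility condition decides membership in $\mathcal V_n$ (Theorem 5.3). It follows that
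$$|\mathcal V_n|=n!-\big(\tfrac54+o(1)\big)(n-3)!.\tag{1.3}$$

To our knowledge, $\mathcal V_n$ has not been studied before. The same question has been asked for related counting functions.

(1) Linear extensions: Kravitz and Sah [8] showed that, for large $n$, posets on $n$ elements attain all numbers of linear extensions up to $\exp(cn/\log n)$, but fewer than $(n-3)!$ of the numbers in $((n-1)!,n!]$. Thus they attain a vanishing proportion of $1,\dots,n!$, in contrast with (1.3).

(2) Spanning trees and matroid bases: Chan, Kontorovich and Pak [2] showed that the number of spanning trees of a simple graph of given order takes exponentially many values. Welsh's question on the possible numbers of bases of a matroid is discussed in [9]. Bases are the vertices of special base polyhedra, but a matroid on $N$ has at most $2^n$ of them.

We work with the partition of the $n!$ orderings of $N$ according to the vertex they produce. Such partitions were studied by Morton et al. [10], whose elementary conditional independence statements are our ties.

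## 2. Definitions and Preliminaries

We write $S+i$ for $S\cup\{i\}$. For an ordering $\pi=(\pi_1,\dots,\pi_n)$ of $N$, put $S_t(\pi)=\{\pi_1,\dots,\pi_t\}$ and define $v^\pi\in\mathbf R^N$ by $v^\pi(\pi_t)=f(S_t(\pi))-f(S_{t-1}(\pi))$.

**Theorem 2.1** ([1], [4]): *The vertices of $\mathrm B(f)$ are the vectors $v^\pi$. For each vertex $v$, the orderings $\pi$ with $v^\pi=v$ are the linear extensions of a partial order $\prec_v$ on $N$.*

A *tie* of $f$ is a pair $(S,\{i,j\})$, with distinct $i,j\notin S$, such that
$$f(S+i)+f(S+j)=f(S)+f(S+i+j).$$
Its *level* is $|S|$. Exchanging $\pi_{t+1}$ and $\pi_{t+2}$ leaves $v^\pi$ unchanged if and only if $(S_t(\pi),\{\pi_{t+1},\pi_{t+2}\})$ is a tie. If it is a tie and $\pi_{t+1}>\pi_{t+2}$, we say that $\pi$ *descends* at it. An ordering is *reduced* if it descends at no tie.

The number of orderings that descend at a given tie of level $t$ is $w_t=t!\,(n-2-t)!$. We have
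$$w_t=w_{n-2-t},\qquad w_{t-1}/w_t=(n-1-t)/t.\tag{2.1}$$

**Lemma 2.2:** *The number $\nu(f)$ is at most the number of reduced orderings. Equality holds if no two ties have consecutive levels.*

**Proof.** Among the orderings giving a vertex, one with the fewest inversions is reduced. This proves the inequality.

Any two linear extensions of a poset are joined by adjacent exchanges through linear extensions. So two orderings giving the same vertex are joined by exchanges at ties. If no two levels are consecutive, these exchanges act on disjoint pairs of positions. Two distinct orderings giving the same vertex therefore pass through some tie in opposite orders, and one of them is not reduced. □

A family $\mathcal F$ of nonempty proper subsets of $N$ is *spaced* if no two of its members have consecutive sizes. For such a family, define
$$f_{\mathcal F}(X)=|X|(n-|X|)-\chi_{\mathcal F}(X),$$
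where $\chi_{\mathcal F}$ is the indicator function of $\mathcal F$. This imitates the way sparse paving matroids are obtained from uniform matroids (see [7]). We abbreviate $\nu(f_{\mathcal F})$ to $\nu(\mathcal F)$.

**Lemma 2.3:** *Let $\mathcal F$ be spaced and $n\ge3$.*

(1) *The function $f_{\mathcal F}$ is submodular, and $\mathrm B(f_{\mathcal F})$ has dimension $n-1$. A pair $(S,\{i,j\})$ is a tie if and only if $S+i,S+j\in\mathcal F$. The number of reduced orderings is $\nu(\mathcal F)$.*

(2) *If $\mathcal F+X$ is spaced, then $0\le\nu(\mathcal F)-\nu(\mathcal F+X)\le n!/\binom n{|X|}$.*

**Proof.** For $f=f_{\mathcal F}$, the quantity $f(S+i)+f(S+j)-f(S)-f(S+i+j)$ equals
$$2-\chi_{\mathcal F}(S+i)-\chi_{\mathcal F}(S+j)+\chi_{\mathcal F}(S)+\chi_{\mathcal F}(S+i+j).$$
It is nonnegative, which implies submodularity. Since $\mathcal F$ is spaced, it vanishes exactly when $S+i,S+j\in\mathcal F$, and equality holds in Lemma 2.2. For $\emptyset\ne X\ne N$ we have $f(X)>f(N)-f(N\setminus X)$. Hence none of the corresponding inequalities is tight on all of $\mathrm B(f)$, and the dimension is $n-1$.

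Adding $X$ preserves all ties. Pair the orderings by exchanging positions $|X|$ and $|X|+1$. An ordering that descends at a new tie belongs to a pair in which one member has $X$ as an initial set. There are $|X|!\,(n-|X|)!$ such pairs, and each contains at most one such ordering. □

We next count orderings when the ties lie along one chain. For $0\le t\le s-2$, let $D_t$ be the set of orderings of $\{1,\dots,s\}$ which begin with $1,\dots,t$ in some order and continue with $t+2,t+1$. For a set $I$ of nonnegative integers, let $A_I(s)$ be the number of orderings of $\{1,\dots,s\}$ that lie in no $D_t$ with $t\in I$ and $t\le s-2$.

If $I$ has no two consecutive elements, then $A_I(s)$ does not depend on which of the two orders of each pair $\{t+1,t+2\}$ is forbidden, since we may exchange the two labels. We use this without further mention. The following recurrence is a variant of the classical one for indecomposable permutations [3].

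**Lemma 2.4:** *We have $A_I(s)\ge s!/2$ and*
$$A_I(s)=s!-\sum_{t\in I,\ t\le s-2}A_I(t)\,(s-t-2)!.\tag{2.2}$$
*In particular, if $t\le s-2$ exceeds all elements of $I$, then*
$$A_I(s)-A_{I+t}(s)=A_I(t)\,(s-t-2)!.\tag{2.3}$$

**Proof.** The bound is clear for $s\le2$. For $s\ge3$, an ordering in which $s$ precedes $1$ lies in no $D_t$. To obtain (2.2), classify the excluded orderings by the least $t\in I$ for which they lie in $D_t$, and note that $D_{t-1}\cap D_t=\emptyset$. □

Finally we give a formula for $\nu(f)$ that holds for every submodular $f$. An interval $[X,Y]$ of $2^N$ with $|Y\setminus X|\ge2$ is *flat* if every pair $(S,\{i,j\})$ with $X\subseteq S$ and $S+i+j\subseteq Y$ is a tie.

**Lemma 2.5:** *We have*
$$\nu(f)=\sum\ \prod_{i=1}^{a}(-1)^{|Y_i\setminus X_i|-1}\prod_{i=0}^{a}\big(|X_{i+1}|-|Y_i|\big)!,\tag{2.4}$$
*where the sum is over all $a\ge0$ and all sequences*
$$\emptyset=Y_0\subseteq X_1\subset Y_1\subseteq\cdots\subseteq X_a\subset Y_a\subseteq X_{a+1}=N$$
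*in which each $[X_i,Y_i]$ $(1\le i\le a)$ is flat.*

**Proof.** Consider a strictly increasing chain $\emptyset=Z_0\subset\cdots\subset Z_q=N$. All orderings passing through it give the same vertex if and only if each step either adds one element or is flat. They all give a specified vertex $v$ if and only if $i$ enters the chain strictly before $j$ whenever $i\prec_v j$.

Associate with the chain the set of vectors that are constant on each $Z_i\setminus Z_{i-1}$ and strictly increase from one step to the next. This is a relatively open cone of dimension $q$. The cones of the chains belonging to $v$ partition the nonempty open convex cone $\{x\mid x_i<x_j\text{ whenever }i\prec_v j\}$. By additivity of the Euler characteristic with compact supports, the sum of $(-1)^{n-q}$ over these chains is $1$. (This is also a case of Stanley's reciprocity theorem for order polynomials [11].)

Now sum over $v$ and group the chains by their flat steps. The one-element steps between $Y_i$ and $X_{i+1}$ can be chosen in $(|X_{i+1}|-|Y_i|)!$ ways, which gives (2.4). □

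**Corollary 2.6:** (1) *If $\ell+\ell'\le n$ and all ties have levels in $[\ell,n-2-\ell']$, then $\ell!\,\ell'!$ divides $\nu(f)$.*

(2) *If $\nu(f)$ is odd, then there is a set $I\subseteq\{0,\dots,n-2\}$ that meets $\{s-1,s,s+1\}$ for every $0\le s\le n-2$ and satisfies $\nu(f)\le A_I(n)$.*

**Proof.** (1) The term of (2.4) with $a=0$ is $n!$. In every other term, $|X_1|\ge\ell$ and $n-|Y_a|\ge\ell'$.

(2) Some term of (2.4) is odd, and so has $|X_{i+1}|-|Y_i|\le1$ for all $i$. Relabel $N$ so that its sets are initial segments of $(1,\dots,n)$. Let $I$ consist of the $t$ for which $(\{1,\dots,t\},\{t+1,t+2\})$ is a tie. At least one of $s+1,s+2$ lies in some $Y_i\setminus X_i$, together with a neighboring integer. Hence $I$ meets $\{s-1,s,s+1\}$. The bound follows from Lemma 2.2. □

For example, take $n=7$ and $\mathcal F=\{12,\,13,\,12345,\,12346\}$. There are two ties, of levels $1$ and $4$, and (2.4) gives $\nu(\mathcal F)=7!-4!-4!+1=4993$.

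## 3. A Construction with a Prescribed Number of Vertices

Fix integers $\ell,\ell'\ge1$. The main case is $\ell=\ell'=1$. Throughout Sections 3 and 4, $n$ is sufficiently large in terms of $\ell$ and $\ell'$. Put
$$k=\lfloor n/2000\rfloor,\qquad K=\lfloor n/13\rfloor,\qquad Q=\lceil2^{n/50}\rceil,\qquad h=\lceil2\log_2n\rceil.$$
Let $t_u=\ell+3(u-1)$ and $t'_u=\ell'+3(u-1)$, and define
$$C=C(\ell,\ell')=\{t_u\mid1\le u\le k\}\cup\{n-2-t'_u\mid1\le u\le k\}.$$

Choose $m\in\{\lfloor n/2\rfloor-2,\lfloor n/2\rfloor-1,\lfloor n/2\rfloor\}$ and $m'=n-2-m$ so that neither $m-\ell$ nor $m'-\ell'$ is congruent to $1$ modulo $3$. Each condition excludes only one candidate. Let $r$ be the largest index with $t_r+2\le m$. Then
$$m-t_r-2\in\{0,1\}.\tag{3.1}$$
A *lower pattern* is a subset of $\{t_1,\dots,t_r\}$ whose intersection with $\{t_1,\dots,t_k\}$ is an initial segment, possibly empty. *Upper patterns* are defined in the same way from $\ell'$ and $m'$. For an ordering $\pi$, put
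$$\Delta_t(\pi)=\{S_t(\pi)+\pi_{t+1},\ S_t(\pi)+\pi_{t+2}\}.$$
Putting these two sets in a spaced family creates a tie of level $t$ along $\pi$.

The idea is to prepare many possible ties of level $m$, called *switches*, which can be turned on independently. Below a switch we place ties according to a lower pattern $I$, and above it according to an upper pattern $J$. Turning it on then removes exactly $A_I(m)A_J(m')$ vertices. These numbers are huge, but their subset sums contain a long arithmetic progression of difference $\ell!\,\ell'!$.

**A Construction: a base polyhedron with $M$ vertices**

**Input:** A multiple $M$ of $\ell!\,\ell'!$ with
$$2\,n!/n^2\le M\le A_C(n)-9\cdot2^{-k}n!.\tag{3.2}$$
**Output:** A spaced family $\mathcal F$ with $\nu(\mathcal F)=M$.

**Step 1:** (weights) Choose pairs $(I_\sigma,J_\sigma)$ of a lower and an upper pattern, for $\sigma=1,\dots,R$ with $R\le2^{n/20}$, repetitions being allowed. Put $b_\sigma=A_{I_\sigma}(m)A_{J_\sigma}(m')$ and $W=\frac12\sum_\sigma b_\sigma$. The choice must satisfy the following condition.

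(∗) $W$ is a positive multiple of $\ell!\,\ell'!$, and every multiple of $\ell!\,\ell'!$ in $[W,W+Qw_m]$ is a subset sum of $b_1,\dots,b_R$.

**Step 2:** (orderings) Give the indices $\sigma$ distinct words $\varepsilon(\sigma)\in\{0,1\}^K$ whose first $k$ letters are $0$. Reserve the following distinct elements of $N$:

- two elements $y,z$;
- one element for each position in $\{1,\dots,t_K+2\}\setminus\{t_1,\dots,t_K\}$;
- for each $u\le K$, a *lower pool* of four elements $a_u(\alpha,\beta)$, where $\alpha,\beta\in\{0,1\}$;
- corresponding position elements and *upper pools* for the sequence $t'_u$.

For each $\sigma$, form an ordering $\pi^\sigma$ as follows.

**2-1:** For $u\le K$, put $a_u(\alpha,\varepsilon_u(\sigma))$ in position $t_u$, where $\alpha=1$ if and only if $t_u\in I_\sigma$. Fill the other positions up to $t_K+2$ with their reserved elements.

**2-2:** Fill the last $t'_K+2$ positions, counted from the end, in the same way, using $J_\sigma$, $\varepsilon(\sigma)$ and the upper elements.

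**2-3:** Put $y,z$ in positions $m+1,m+2$. Put the $3K$ unused elements of the upper pools among the first $m$ positions, and the $3K$ unused elements of the lower pools among the last $m'$ positions. Fill the remaining positions arbitrarily.

Write $P_\sigma=S_m(\pi^\sigma)$, and put
$$\mathcal G_\sigma=\bigcup_{t\in I_\sigma}\Delta_t(\pi^\sigma)\ \cup\bigcup_{t\in J_\sigma}\Delta_{n-2-t}(\pi^\sigma),\qquad\mathcal F_0=\bigcup_\sigma\mathcal G_\sigma.$$

**Step 3:** (coarse adjustment) List as $X_1,\dots,X_L$ all sets that have size $t_u+1$ for some $r-h<u\le r$ and are contained in no $P_\sigma$. Put $\mathcal F_i=\mathcal F_0\cup\{X_1,\dots,X_i\}$. Take the largest $i$ with $\nu(\mathcal F_i)\ge M+W$.

**Step 4:** (fine adjustment) Choose $Z\subseteq\{1,\dots,R\}$ with $\sum_{\sigma\in Z}b_\sigma=\nu(\mathcal F_i)-M$. Output
$$\mathcal F_{i,Z}=\mathcal F_i\cup\bigcup_{\sigma\in Z}\Delta_m(\pi^\sigma).$$
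**(End)**

There is room for Step 2. Indeed $K-k\ge n/20$, the number of reserved elements is $12K+\ell+\ell'\le n$, and we have $6K+\ell-1\le m$ and $6K+\ell'-1\le m'$. All the families above are spaced, since their members have sizes $t_u+1\le m-1$, or $m+1$, or $n-1-t'_u\ge m+3$.

## 4. The Validity of the Construction

We first show that Step 1 is possible. By (2.2) and induction, $\ell!$ divides $A_I(s)$ for every lower pattern $I$ and every $s\ge\ell$. Put $\gamma_u=A_{\{t_1,\dots,t_{u-1}\}}(t_u)/\ell!$. Then $\gamma_1=1$, and (2.2) reads
$$\gamma_u=\frac{t_u!}{\ell!}-\sum_{i<u}\gamma_i\,\big(3(u-i)-2\big)!.\tag{4.1}$$

**Lemma 4.1:** *Let $p$ be a prime.*

(1) *For each $1\le u\le r$ there is $i\le u$ such that $p\nmid\gamma_i$ and $3(u-i)+1<p$.*

(2) *For each $k<u\le r$ there is a lower pattern $I\subseteq\{t_1,\dots,t_{u-1}\}$ such that $p\nmid A_I(t_u)/\ell!$.*

**Proof.** (1) Let $d\ge1$ be determined by $3d-2<p\le3d+1$. Let $i\le u$ be the largest index with $p\nmid\gamma_i$. It suffices to show that $u-i<d$.

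Suppose otherwise, and consider (4.1) for $\gamma_{i+d}$ modulo $p$. The terms of the sum with index above $i$ vanish by the choice of $i$. Those with index below $i$ vanish because they contain the factorial of a number at least $3d+1$. Since also $p\mid\gamma_{i+d}$, we obtain
$$t_{i+d}!/\ell!\equiv\gamma_i\,(3d-2)!\not\equiv0\pmod p.$$
The left side is a product of $3(i+d-1)$ consecutive integers. Hence $3(i+d-1)\le p-1\le3d$, which forces $i=1$ and $3d=p-1$. The congruence now says $(p-1)!\equiv(p-3)!$, that is, $2\equiv1\pmod p$. This is a contradiction.

(2) Apply (1) with $u=k$ to obtain $i$. By (2.3), the values of $A_I(t_{k+1})/\ell!$ for the lower patterns $\{t_1,\dots,t_{i-1}\}$ and $\{t_1,\dots,t_i\}$ differ by $\gamma_i\,(3(k-i)+1)!$. This is not divisible by $p$, so one of the two patterns serves for $u=k+1$.

Suppose $I$ serves for some $k<u<r$. Then $I$ and $I+t_u$ are both lower patterns, and their values at $t_{u+1}$ differ by $A_I(t_u)$. So one of them serves for $u+1$. □

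**Lemma 4.2:** *There is a set $\mathcal P$ of at most $n^2$ lower patterns, including $\emptyset$, such that every multiple $x$ of $\ell!$ with $0\le x\le m!$ has a representation*
$$x=\sum_{I\in\mathcal P}\lambda_IA_I(m),\qquad\lambda_I\in\mathbf Z,\qquad\sum_I|\lambda_I|\le Q.$$

**Proof.** Put $j_u=m-t_u-2$. We form a list of positive integers, beginning with $d_0=m!=A_\emptyset(m)$ and continuing with groups $u=1,\dots,r$.

- For $u\le k$, group $u$ consists of the single number $\ell!\,\gamma_u\,j_u!$.
- For $u>k$, group $u$ contains one number $A_I(t_u)\,j_u!$ for each prime $p\le m$, where $I$ is given by Lemma 4.1(2).

By (2.3), each number in a group is a difference $A_I(m)-A_{I+t_u}(m)$ for two lower patterns, and so is at most $m!$. Let $\mathcal P$ consist of $\emptyset$ and the patterns used. Then $|\mathcal P|\le1+2rm\le n^2$.

Let $g_u$ be the greatest common divisor of $d_0$ and the first $u$ groups. For $u\ge1$ all these numbers are divisible by $\ell!\,j_u!$, so we may write $g_u=\ell!\,j_u!\,\eta_u$.

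If $u>k$, then $\eta_u$ divides $m!$, and by the choice of group $u$ it has no prime factor $p\le m$. Thus $\eta_u=1$. In particular $g_r=\ell!$ by (3.1).

If $u\le k$, we claim that $\eta_u$ divides
$$\Lambda=\operatorname{lcm}(j_k+1,\dots,j_1).$$
Given a prime $p$, take $i$ from Lemma 4.1(1). Then $\eta_u$ divides $\gamma_i\,j_i!/j_u!$, and $p\nmid\gamma_i$. The quotient $j_i!/j_u!$ is a product of fewer than $p$ consecutive integers among $j_k+1,\dots,j_1$, so at most one of its factors is divisible by $p$. Hence the power of $p$ in $\eta_u$ divides $\Lambda$, which proves the claim.

To bound $\Lambda$, put $q=j_1-j_k\le3n/2000$. The exponent of $p$ in $\binom{j_1}q$ is $\sum_{e\ge1}(N_e-\lfloor q/p^e\rfloor)$, where $N_e$ counts the multiples of $p^e$ among $j_k+1,\dots,j_1$. Every term is nonnegative, and those with $p^e>q$ and $p^e\mid\Lambda$ are positive. Therefore $\Lambda$ divides $\binom{j_1}q\operatorname{lcm}(1,\dots,q)$. By Hanson's bound $\operatorname{lcm}(1,\dots,q)\le3^q$ [5],
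$$\Lambda\le(3\mathrm en/q)^q\le(2000\,\mathrm e)^{3n/2000}\le2^{0.019n}.$$
The two cases together give $g_{u-1}/g_u\le n^{\ell+2}\Lambda$ for all $1\le u\le r$.

Write the whole list as $d_0,d_1,\dots$, and put $G_i=\gcd(d_0,\dots,d_i)$. Each ratio $G_{i-1}/G_i$ divides some $g_{u-1}/g_u$. From any multiple of $G_i$ we obtain a multiple of $G_{i-1}$ by subtracting $\lambda d_i$ for a suitable integer $0\le\lambda<G_{i-1}/G_i$.

Apply this to $x$, working backward through the list. The coefficients used have sum at most $n^{\ell+4}\Lambda$. What remains is $\lambda_0\,m!$, where $|\lambda_0|\le1+n^{\ell+4}\Lambda$ because $x$ and all $d_i$ lie in $[0,m!]$. Expanding the differences gives a representation with $\sum_I|\lambda_I|\le1+3n^{\ell+4}\Lambda\le Q$. □

**Lemma 4.3:** *Step 1 can be carried out.*

**Proof.** Take $\mathcal P$ from Lemma 4.2, and the corresponding set $\mathcal P'$ of upper patterns. Let $x$ be a multiple of $\ell!\,\ell'!$ with $0\le x\le Qw_m=Q\,m!\,m'!$. Division with remainder gives
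$$x=x_1\,\ell'!+m!\,x_2+x_3\,m!\,m'!,$$
where $x_1\in[0,m!)$ is a multiple of $\ell!$, $x_2\in[0,m'!)$ is a multiple of $\ell'!$, and $x_3\in[0,Q]$ is an integer. Represent $x_1$ by lower patterns, and $\ell'!$ and $x_2$ by upper patterns. We get
$$x=\sum_{(I,J)\in\mathcal P\times\mathcal P'}\lambda_{IJ}\,A_I(m)A_J(m'),\qquad|\lambda_{IJ}|\le Q^2+2Q\le3Q^2.$$
Let the list in Step 1 contain $6Q^2$ copies of each pair in $\mathcal P\times\mathcal P'$. Then $R\le6Q^2n^4\le2^{n/20}$, and $W$ is a positive multiple of $\ell!\,\ell'!$. Selecting $3Q^2+\lambda_{IJ}$ copies of each pair $(I,J)$ gives the sum $W+x$. □

Next we show that the switches do not interfere with one another or with the coarse adjustment.

**Lemma 4.4:** *For all $0\le i\le L$ and all $Z\subseteq\{1,\dots,R\}$,*
$$\nu(\mathcal F_{i,Z})=\nu(\mathcal F_i)-\sum_{\sigma\in Z}b_\sigma.$$

**Proof.** Let $\sigma\ne\tau$, and choose $u$ with $\varepsilon_u(\sigma)\ne\varepsilon_u(\tau)$. The element of the $u$th lower pool chosen for $\sigma$ in 2-1 lies in $P_\sigma\setminus P_\tau$. So does the element of the $u$th upper pool chosen for $\tau$ in 2-2. Hence $|P_\sigma\setminus P_\tau|\ge2$, and the ties of level $m$ are exactly $(P_\sigma,\{y,z\})$ for $\sigma\in Z$.

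We claim that every $X\in\mathcal F_i$ with $X\subseteq P_\sigma$ belongs to $\mathcal G_\sigma$. Such a set is none of $X_1,\dots,X_L$. By its size, $X\in\Delta_{t_u}(\pi^\tau)$ for some $\tau$ and some $t_u\in I_\tau$. The set $P_\sigma$ contains exactly one element of each lower pool, so $\sigma$ and $\tau$ make the same choices in the first $\min(u,K)$ lower pools. If $u>K$, then $\varepsilon(\sigma)=\varepsilon(\tau)$, and so $\sigma=\tau$. If $u\le K$, then $t_u\in I_\sigma$, and $\pi^\sigma$ and $\pi^\tau$ agree in their first $t_u+2$ positions. In both cases $X\in\mathcal G_\sigma$.

The same argument, applied to complements and upper pools, shows that every member of $\mathcal F_i$ containing $P_\sigma+y+z$ belongs to $\mathcal G_\sigma$.

Now count the orderings that are reduced for $\mathcal F_i$ and descend at $(P_\sigma,\{y,z\})$. By the claim, the only ties that can occur in their first $m$ positions are those along $\pi^\sigma$ with levels in $I_\sigma$. So these positions can be filled in $A_{I_\sigma}(m)$ ways. Independently, the last $m'$ positions, read backward, can be filled in $A_{J_\sigma}(m')$ ways. The count is therefore $b_\sigma$. No ordering descends at two ties of the same level, and Lemma 2.3(1) completes the proof. □

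**Lemma 4.5:** *We have*

(1) $\nu(\mathcal F_0)\ge A_C(n)-8\cdot2^{-k}n!$;

(2) $0\le\nu(\mathcal F_{i-1})-\nu(\mathcal F_i)\le Qw_m$ *for* $1\le i\le L$;

(3) $\nu(\mathcal F_L)\le2\,n!/n^2$.

**Proof.** (1) Suppose $t_u\in I_\sigma$ with $u\le k$. By the definitions of a lower pattern and of the words, $\sigma$ chooses the element labeled $(1,0)$ from each of the first $u$ lower pools. The same holds at the upper end. Hence the ties of $\mathcal F_0$ with levels in $C$ lie along a single ordering. The subfamily $\mathcal F^*$ of sets with sizes $t+1$, $t\in C$, thus satisfies $\nu(\mathcal F^*)\ge A_C(n)$.

The family $\mathcal F_0$ has at most $2\cdot4^u$ members of size $t_u+1$. For $u\le K$ this holds because $\Delta_{t_u}(\pi^\sigma)$ is determined by the choices in $u$ pools, and for $u>K$ it follows from $R\le2^K$. Since $3u-1\le t_u+1\le n/2$, we have $\binom n{t_u+1}\ge2^{3u-1}$. The same bounds hold at the upper end. By Lemma 2.3(2),
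$$\nu(\mathcal F^*)-\nu(\mathcal F_0)\le2\sum_{u>k}2\cdot4^u\,2^{1-3u}\,n!=8\cdot2^{-k}n!.$$

(2) The size $s$ of $X_i$ satisfies $m-3h<s<m$. So $s!\,(n-s)!\le n^{3h+1}w_m\le Qw_m$, and Lemma 2.3(2) applies.

(3) Add to $\mathcal F_L$ all remaining sets of the $h$ sizes used in Step 3. A reduced ordering must then ascend in $h$ disjoint pairs of positions, so there are at most $n!/2^h\le n!/n^2$ vertices. At most $R\binom ms$ sets of size $s$ have been added, and $\binom ms/\binom ns\le2^{-s}$ because $m\le n/2$. By Lemma 2.3(2), the additions removed at most $hR\,2^{3h-m}n!\le n!/n^2$ vertices. □

**Theorem 4.6:** *Fix $\ell,\ell'\ge1$. For all sufficiently large $n$, every multiple $M$ of $\ell!\,\ell'!$ satisfying (3.2) is the number of vertices of an $(n-1)$-dimensional base polyhedron of an integer-valued submodular function on $2^N$.*

**Proof.** We have $0<W\le Rw_m\le2^{n/20-m}n!\le2^{-k}n!$. Lemma 4.5 and (3.2) therefore give
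$$\nu(\mathcal F_0)\ge M+W>\nu(\mathcal F_L).$$
So the index $i$ of Step 3 exists and is less than $L$. By Lemma 4.5(2),
$$W\le\nu(\mathcal F_i)-M\le W+Qw_m.$$
By Corollary 2.6(1), $\nu(\mathcal F_i)-M$ is a multiple of $\ell!\,\ell'!$. Hence (∗) provides the set $Z$ of Step 4, and Lemma 4.4 gives $\nu(\mathcal F_{i,Z})=M$. The dimension is given by Lemma 2.3(1). □

## 5. The Missing Numbers

We first show that for odd $M$ the upper end of (3.2) is nearly best possible. Keep $k=\lfloor n/2000\rfloor$, and define
$$\Phi(n)=\sum_{i=0}^k\sum_{j=0}^kc_ic_j\,(n-3i-3j)!.$$

**Lemma 5.1:** *Let $n$ be sufficiently large and $C=C(1,1)$. Then $A_C(n)=\Phi(n)$, and every odd member of $\mathcal V_n$ is at most $\Phi(n)$.*

**Proof.** Here $C=\{1,4,\dots,3k-2\}\cup\{n-3k,\dots,n-6,n-3\}$. We compute $A_C(n)$ by inclusion and exclusion over the sets $D_t$. Selecting the lower levels $3u_1-2<\cdots<3u_a-2$ contributes the factor
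$$(-1)^a\prod_{b=1}^a\big(3(u_b-u_{b-1})-2\big)!\qquad(u_0=0)$$
for the first $3u_a$ positions. By (1.1), the factors with $u_a=i$ sum to $c_i$. The upper levels similarly contribute $c_j$ for the last $3j$ positions, and the positions in between contribute $(n-3i-3j)!$. Thus $A_C(n)=\Phi(n)$. The same computation on $3i-2$ elements gives
$$c_i=-A_C(3i-2)\qquad(1\le i\le k).\tag{5.1}$$

Let $\nu(f)$ be odd, and take $I$ from Corollary 2.6(2). For each $1\le u\le k$, keep one element of $I$ in $\{3u-4,3u-3,3u-2\}$ and one in $\{n-3u,n-3u+1,n-3u+2\}$. Delete all other elements. This does not decrease $A_I(n)$.

Suppose the element $t$ kept in the $u$th lower triple is less than $t^*=3u-2$. Deleting $t$ increases $A_I(n)$ by the number of orderings that lie in $D_t$ and in no other $D_s$ with $s\in I$. This number is $A_I(t)A_J(n-2-t)$, where $J=\{s-t-2\mid s\in I,\ s\ge t+2\}$. By Lemma 2.4 it is at least $w_t/4$. Inserting $t^*$ then decreases $A_I(n)$ by at most $w_{t^*}$. Since $5t^*\le n-1$, (2.1) gives $w_t\ge4w_{t^*}$. So replacing $t$ by $t^*$ does not decrease $A_I(n)$.

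In the same way we may replace each upper element by $n-3u$. These replacements turn $I$ into $C$, and hence $\nu(f)\le A_C(n)$. □

**Theorem 5.2:** *For all sufficiently large $n$,*
$$\Phi(n)-9\cdot2^{-\lfloor n/2000\rfloor}\,n!<\mu(n)\le\Phi(n)+1.$$
*Moreover, both $\mu(n)$ and the largest odd member of $\mathcal V_n$ have the asymptotic expansion (1.2).*

**Proof.** First we show that $\Phi(n)$ has the expansion (1.2). By (5.1), $|c_i|\le(3i)!$ for $i\le k$. So the terms of $\Phi(n)$ with $i+j=s$ have total absolute value at most $(s+1)(3s)!\,(n-3s)!$. For large $n$ and $s<2k$, this bound decreases by a factor of at least $2$ when $s$ increases by $1$. Hence the terms with $s\ge q$ contribute $O((n-3q)!)$. For $s<q\le k$, the terms with $i+j=s$ sum to $e_s(n-3s)!$.

The number $\Phi(n)$ is even, since all its factorials are. By Lemma 5.1, $\Phi(n)+1\notin\mathcal V_n$, which proves the upper bound.

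For the lower bound, apply Theorem 4.6 with $\ell=\ell'=1$. There is $n_0\ge3$ such that for every $n\ge n_0$ the set $\mathcal V_n$ contains all integers in the range (3.2), and the upper end of this range is at least $n!/2$. Also $\mathcal V_{n-1}\subseteq\mathcal V_n$, by the extension $X\mapsto f(X\setminus\{n\})$. Consecutive intervals $[2\,j!/j^2,\ j!/2]$ overlap for $j\ge3$. Therefore $\mathcal V_n$ contains every integer from $n_0!$ to $\Phi(n)-9\cdot2^{-k}n!$.

Finally, every positive integer $M\le n$ occurs, because $X\mapsto\min(1,|X\cap\{1,\dots,M\}|)$ defines a simplex with $M$ vertices. This proves the lower bound for $n\ge n_0!$.

The largest odd member of $\mathcal V_n$ lies between $\mu(n)-2$ and $\Phi(n)$. Since $2^{-k}n!=o((n-3q)!)$ for each fixed $q$, both expansions follow. □

Closer to $n!$, parity is replaced by stronger divisibility conditions. Recall that $w_\ell=\ell!\,(n-2-\ell)!$.

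**Theorem 5.3:** *Fix an integer $\ell\ge1$ and a real number $\delta>0$. For all sufficiently large $n$ and all integers $d$, the following hold.*

(1) *If $(1+\delta)w_\ell\le d\le(2-\delta)w_\ell$, then $n!-d\in\mathcal V_n$ if and only if $\ell!\,(\ell+1)!$ divides $d$.*

(2) *If $(2+\delta)w_\ell\le d<w_{\ell-1}$, then $n!-d\in\mathcal V_n$ if and only if $(\ell!)^2$ divides $d$.*

**Proof.** Both moduli divide $n!$. We begin with necessity. Let $\nu(f)=n!-d$. In both cases $d<w_{\ell-1}$. By Lemma 2.2, a tie of level $t$ forces $d\ge w_t$. So by (2.1) all ties have levels in $[\ell,n-2-\ell]$, and Corollary 2.6(1) gives necessity in (2).

If there were ties at both levels $\ell$ and $n-2-\ell$, Lemma 2.2 would give
$$d\ge2w_\ell-(\ell!)^2(n-2\ell-4)!=(2-o(1))w_\ell.$$
In case (1), one of these two levels therefore has no tie, and Corollary 2.6(1) gives $\ell!\,(\ell+1)!\mid d$.

For sufficiency, take $\ell'=\ell+1$ in case (1) and $\ell'=\ell$ in case (2). Every level $t\in C(\ell,\ell')$ other than $\ell$ and $n-2-\ell'$ has $w_t\le w_{\ell+3}=O(w_\ell/n^3)$. Hence
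$$A_C(n)-9\cdot2^{-k}n!\ \ge\ n!-\sum_{t\in C}w_t-9\cdot2^{-k}n!\ =\ n!-w_\ell-w_{\ell'}-o(w_\ell).$$
Since $w_{\ell+1}=o(w_\ell)$ and $d<(n-2)!$, the number $M=n!-d$ satisfies (3.2) in both cases. Theorem 4.6 applies. □

**Corollary 5.4:** *As $n\to\infty$, the number of integers in $[1,n!]$ that do not belong to $\mathcal V_n$ is $(5/4+o(1))(n-3)!$.*

**Proof.** Write these integers as $n!-d$, and note that $w_1=(n-3)!$. Fix $0<\delta<1/2$. By Theorem 5.2, none with $d\ge(2+\delta)w_1$ is missing. By Theorem 5.3(1) with $\ell=1$, the missing ones with $(1+\delta)w_1\le d\le(2-\delta)w_1$ are those with $d$ odd. By Theorem 5.3(2) with $\ell=2$, the missing ones with $(2+\delta)w_2\le d<w_1$ are those with $4\nmid d$.

Only $3\delta w_1+o(w_1)$ values of $d$ remain. The number of missing integers is thus $(\frac12+\frac34+O(\delta)+o(1))\,w_1$, and $\delta$ is arbitrary. □

We have not optimized the constant $2000$ or the threshold on $n$, and the exact value of $\mu(n)$ remains open. The proof of Theorem 5.2 uses polyhedra of dimension less than $n-1$ only for vertex numbers below $2\,n!/n^2$. We have not determined which of these smaller numbers occur in dimension exactly $n-1$.
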